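# A Short Proof of Strong Convergence for an Inertial Viscosity Method for Inclusion and Fixed-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cholamjiak, Kesornprom and Pholasa proved that an inertial viscosity method in a Hilbert space converges strongly to a point that is both a fixed point of a nonexpansive mapping and a zero of the sum of an inverse strongly monotone and a maximal monotone operator, provided such a point exists. We give a short proof under their hypotheses: the anchor weights $\alpha_n$ tend to zero and are not summable, the relaxation parameters and step sizes stay away from the ends of their intervals, and the inertial term is $o(\alpha_n)$. Each step of the method is a contraction, and every ball about the limit is invariant under all late steps. These two facts give convergence with no preliminary bound on the iterates, no lemma on real sequences and no division into cases.

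**Keywords:** strong convergence; invariant ball; viscosity approximation; inertial method; nonexpansive mapping; maximal monotone operator

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given $A:H\to H$ and a maximal monotone operator $B:H\to2^H$, the inclusion problem asks for a point $x$ with

$$0\in Ax+Bx. \tag{1}$$

It covers the minimization of a sum of two convex functions, with $A$ the gradient of one and $B$ the subdifferential of the other. For each $\lambda>0$, its solutions are the fixed points of the forward–backward mapping

$$T_\lambda=(I+\lambda B)^{-1}(I-\lambda A). \tag{2}$$

For a nonexpansive mapping $S$, the averaging iteration of Mann [1] may converge only weakly. To obtain strong convergence, Halpern [2] pulled each step towards a fixed anchor, and Moudafi [3] replaced the anchor by a contraction $f$. This leads to the scheme

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sx_n. \tag{3}$$

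We look for solutions of (1) that also lie in the fixed-point set $F(S)$, under the following standing hypothesis.

**(H)** The set $C\subset H$ is closed and convex, $A:H\to H$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone with $\operatorname{dom}B\subset C$, $S:C\to C$ is nonexpansive, and $\Omega:=F(S)\cap(A+B)^{-1}0\neq\emptyset$.

Takahashi, Takahashi and Toyoda [4] treated this problem with the scheme

$$x_{n+1}=\beta_nx_n+(1-\beta_n)S\big(\alpha_nx_1+(1-\alpha_n)T_{\lambda_n}x_n\big), \tag{4}$$

where $\{\alpha_n\},\{\beta_n\}\subset(0,1)$ and $\{\lambda_n\}\subset(0,2\alpha)$. They obtained strong convergence when $\lambda_{n+1}-\lambda_n\to0$ and

- **(C1)** $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- **(C2)** $\liminf_n\beta_n(1-\beta_n)>0$;
- **(C3)** $0<\liminf_n\lambda_n\le\limsup_n\lambda_n<2\alpha$.

Cholamjiak, Kesornprom and Pholasa dropped the condition on $\lambda_{n+1}-\lambda_n$ and added viscosity and inertia. Their main result is as follows.

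**Theorem 1** ([5, Theorem 2]). *Assume (H), and let $f:C\to C$ be a contraction. Starting from $x_0,x_1\in C$, define*

$$\begin{aligned}y_n&=x_n+\theta_n(x_n-x_{n-1}),\\ x_{n+1}&=\beta_nx_n+(1-\beta_n)S\big(\alpha_nf(x_n)+(1-\alpha_n)T_{\lambda_n}y_n\big),\end{aligned} \tag{5}$$

*where $\alpha_n,\beta_n\in(0,1)$, $\lambda_n\in(0,2\alpha)$ and $0\le\theta_n\le\theta<1$. If (C1)–(C3) hold and*

- **(C4)** $\dfrac{\theta_n}{\alpha_n}\|x_n-x_{n-1}\|\to0$,

*then $\{x_n\}$ has a strong limit in $\Omega$.*

The proof in [5] first bounds the iterates. It then derives a recursive inequality for the squared distance to the intended limit and splits into two cases, using the lemmas of Xu [6] and Maingé [7].

The shortest arguments we know for theorems of this type package the two cases into one lemma on real sequences, as in Saejung and Yotkaew [8] and He and Yang [9]. Tan, Zhou and Li [10] use such a lemma for an inertial scheme. A known variant applies Xu's lemma after passing to a subsequence that realizes the upper limit of the error term. Aoyama and Toyoda [11] treat strongly nonexpansive sequences in Banach spaces, again through the lemmas of Xu and Maingé. Each of these routes needs a bound on the orbit, a recursive inequality along it, and a lemma that turns the inequality into convergence.

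In this paper we prove Theorem 1 by studying the maps instead of the orbit. Write (5) as $x_{n+1}=G_nx_n$, with the inertial term regarded as given. The $G_n$ are contractions, and any two of their orbits approach each other. We show that each ball about the intended limit is invariant under $G_n$ for large $n$. An orbit started late at the centre stays in the ball, and $\{x_n\}$ approaches that orbit.

Several ingredients are borrowed. Comparing two orbits is a device used by Bauschke [12] and Suzuki [13]. Deducing a small displacement from a small loss of norm is the strong nonexpansiveness of Bruck and Reich [14]. Attention to the steps at which the distance grows goes back to Maingé [7]. Closest in spirit is a lemma of Barros, Behling, Guigues and Santos [15, Lemma 3.1], applied there to Halpern's method in $\mathbb R^n$, whose proof examines the indices at which a real sequence crosses a level. Our contribution is the invariant-ball argument, which we have not seen used for this purpose.

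Section 2 collects standard facts, and Section 3 contains the proof. Section 4 derives the companion weak convergence theorem of [5] from the same preliminaries by the usual method.

## 2. Preliminaries

We assume (H) from now on, and write $\to$ and $\rightharpoonup$ for strong and weak convergence. Inverse strong monotonicity means that $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in H$. Everything in this section is classical; see [16].

For $x,y\in H$ and $t\in\mathbb R$,

$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2. \tag{6}$$

The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and satisfies

$$\langle x-P_Dx,\,y-P_Dx\rangle\le0\qquad(x\in H,\ y\in D). \tag{7}$$

If $R:D\to H$ is nonexpansive, then $F(R)$ is closed and convex, and Browder's demiclosedness principle holds:

$$p_n\in D,\quad p_n\rightharpoonup p,\quad p_n-Rp_n\to0\quad\Longrightarrow\quad p\in F(R). \tag{8}$$

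Indeed, $p\in D$ and $\|p_n-Rp\|\le\|p_n-p\|+o(1)$, so that
$$\|p-Rp\|^2=\|p_n-Rp\|^2-\|p_n-p\|^2-2\langle p_n-p,p-Rp\rangle\le o(1).$$

By Minty's theorem, $T_\lambda$ is a single-valued mapping of $H$ into $\operatorname{dom}B\subset C$. It is characterized by

$$p=T_\lambda x\iff\frac{x-p}{\lambda}-Ax\in Bp. \tag{9}$$

In particular, $F(T_\lambda)=(A+B)^{-1}0$.

**Lemma 1.** *For $0<\lambda\le2\alpha$ and $x,y\in H$,*

*(i)* $\ \|T_\lambda x-T_\lambda y\|^2+\big(1-\frac{\lambda}{2\alpha}\big)\|(x-T_\lambda x)-(y-T_\lambda y)\|^2\le\|x-y\|^2$;

*(ii)* $\ \|x-T_{2\alpha}x\|\le\frac{2\alpha}{\lambda}\|x-T_\lambda x\|$.

**Proof.** (i) Put $h=T_\lambda x-T_\lambda y$, $d=x-y-h$ and $g=Ax-Ay$. By (9) and the monotonicity of $B$,
$$\langle d,h\rangle\ge\lambda\langle g,h\rangle=\lambda\langle g,x-y\rangle-\lambda\langle g,d\rangle\ge\lambda\alpha\|g\|^2-\lambda\|g\|\|d\|\ge-\frac{\lambda}{4\alpha}\|d\|^2.$$
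Insert this in $\|x-y\|^2=\|h\|^2+2\langle d,h\rangle+\|d\|^2$.

(ii) Put $d=x-T_\lambda x$ and $h=T_\lambda x-T_{2\alpha}x$. By (9) and monotonicity, $\big\langle\frac d\lambda-\frac{d+h}{2\alpha},h\big\rangle\ge0$. Hence $\|h\|\le(\frac{2\alpha}{\lambda}-1)\|d\|$, and so $\|d+h\|\le\frac{2\alpha}{\lambda}\|d\|$. $\square$

By (i), $T_\lambda$ is nonexpansive for $0<\lambda\le2\alpha$. Consequently $\Omega$ is closed and convex.

**Lemma 2.** *Let $\lambda_n\in(0,2\alpha)$, and let $q_n\in H$ and $w_n\in C$ both converge weakly to $p$. If $(q_n-T_{\lambda_n}q_n)/\lambda_n\to0$ and $w_n-Sw_n\to0$, then $p\in\Omega$.*

**Proof.** Lemma 1(ii) gives $q_n-T_{2\alpha}q_n\to0$. Apply (8) to $T_{2\alpha}$ and to $S$. $\square$

## 3. Strong Convergence Theorem

Only the size of the inertial term matters, so we allow an arbitrary perturbation $e_n$. **Theorem 1 is the case $e_n=\theta_n(x_n-x_{n-1})$ of the next theorem.**

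**Theorem 2.** *Assume (H), and let $f:C\to C$ be a contraction with constant $a<1$. Suppose that $\alpha_n,\beta_n\in(0,1)$ and $\lambda_n\in(0,2\alpha)$ satisfy (C1)–(C3), and that $e_n\in H$ satisfies $\|e_n\|/\alpha_n\to0$. Define $G_n:C\to C$ by*

$$G_nx=\beta_nx+(1-\beta_n)S\big(\alpha_nf(x)+(1-\alpha_n)T_{\lambda_n}(x+e_n)\big). \tag{10}$$

*Then every sequence with $x_1\in C$ and $x_{n+1}=G_nx_n$ converges strongly to the unique point $z\in\Omega$ with $z=P_\Omega f(z)$.*

**Proof.** Banach's contraction principle, applied to $P_\Omega f$, provides $z$. Moving the origin to $z$ preserves the hypotheses and the form of (10), so we may take $z=0$. Then $S0=T_{\lambda_n}0=0$, and by (7) the vector $u=f(0)$ satisfies

$$\langle u,p\rangle\le0\qquad(p\in\Omega). \tag{11}$$

Fix $r>0$ and let $K=\{x\in C:\|x\|\le r\}$.

**Step 1: $G_n(K)\subset K$ for all large $n$.** Suppose instead that for infinitely many $n$ there is $p_n\in K$ with $\|G_np_n\|>r$. All limits in this step are taken along these $n$. Put

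$$q_n=p_n+e_n,\qquad v_n=T_{\lambda_n}q_n,\qquad w_n=\alpha_nf(p_n)+(1-\alpha_n)v_n.$$

We have $\|v_n\|\le\|q_n\|\le r+\|e_n\|$ and $\|f(p_n)-u\|\le ar$. Hence $w_n-v_n=\alpha_n(f(p_n)-v_n)\to0$. By (6) and $\|Sw_n\|\le\|w_n\|$,
$$r^2<\|G_np_n\|^2\le\beta_nr^2+(1-\beta_n)\big(\|w_n\|^2-\beta_n\|p_n-Sw_n\|^2\big),$$
that is,

$$r^2+\beta_n\|p_n-Sw_n\|^2<\|w_n\|^2. \tag{12}$$

It follows that

$$r<\|w_n\|\le\|v_n\|+o(1)\le\|q_n\|+o(1)\le r+o(1), \tag{13}$$

so all three norms tend to $r$. Now (12) and (C2) give $p_n-Sw_n\to0$. Lemma 1(i) with $y=0$ gives

$$\Big(1-\frac{\lambda_n}{2\alpha}\Big)\|q_n-v_n\|^2\le\|q_n\|^2-\|v_n\|^2\to0, \tag{14}$$

so $(q_n-v_n)/\lambda_n\to0$ by (C3). Thus $p_n,q_n,v_n,w_n$ and $Sw_n$ differ from one another by sequences tending to zero. Passing to a subsequence, we have $w_n\rightharpoonup p$, and $p\in\Omega$ by Lemma 2.

On the other hand,
$$\|w_n-\alpha_nu\|\le\alpha_nar+(1-\alpha_n)(r+\|e_n\|)\le r-(1-a)r\alpha_n+\|e_n\|.$$
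Since $\|w_n\|>r$, the Cauchy–Schwarz inequality yields
$$\alpha_n\langle u,w_n\rangle=\|w_n\|^2-\langle w_n-\alpha_nu,w_n\rangle\ge\|w_n\|\big((1-a)r\alpha_n-\|e_n\|\big).$$
Dividing by $\alpha_n$ and taking the limit, we get $\langle u,p\rangle\ge(1-a)r^2>0$. This contradicts (11).

**Step 2: convergence.** Since $S$ and $T_{\lambda_n}$ are nonexpansive,
$$\|G_nx-G_ny\|\le(1-\gamma_n)\|x-y\|,\qquad\gamma_n=(1-a)\alpha_n(1-\beta_n),$$
and $\sum_n\gamma_n=\infty$ by (C1) and (C2). Choose $N$ such that $G_n(K)\subset K$ for $n\ge N$. The orbit defined by $z_N=0$ and $z_{n+1}=G_nz_n$ stays in $K$, so
$$\|x_n\|\le r+\|x_n-z_n\|\le r+\|x_N\|\prod_{k=N}^{n-1}(1-\gamma_k)\longrightarrow r.$$
As $r>0$ was arbitrary, $x_n\to0$. $\square$

**Remark 1.** In Theorem 1 the vectors $e_n$ depend on $\{x_n\}$. This is harmless: once $\{x_n\}$ is given they form a fixed sequence, and the comparison orbit $\{z_n\}$ uses those same vectors. The bound $\theta_n\le\theta<1$ is never used.

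**Remark 2.** Theorem 2 remains true if (C1)–(C3) are replaced by the weaker conditions

$$\frac{\alpha_n}{\beta_n}\to0,\qquad\sum_n\alpha_n(1-\beta_n)=\infty,\qquad\frac{\alpha_n}{\lambda_n^2(2\alpha-\lambda_n)}\to0.$$

The first condition gives $\alpha_n\to0$, and each $o(1)$ in (13) is in fact $O(\alpha_n)$. Hence (12) and (14) give
$$\|p_n-Sw_n\|^2=O\Big(\frac{\alpha_n}{\beta_n}\Big),\qquad\frac{\|q_n-v_n\|^2}{\lambda_n^2}=O\Big(\frac{\alpha_n}{\lambda_n^2(2\alpha-\lambda_n)}\Big).$$
Both tend to zero, and the rest of the proof is unchanged. For example, one may take $\alpha_n=(n+1)^{-1}$, $\beta_n=(n+1)^{-1/2}$ and $\lambda_n=\alpha(n+1)^{-1/4}$, although these violate (C2) and (C3).

**Remark 3.** Step 2 uses nonexpansiveness between two arbitrary points. Unlike the method of [7], the argument as written does not cover mappings that are only quasi-nonexpansive.

## 4. Weak Convergence Theorem

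For completeness we also prove the second theorem of [5]. The method is that of Alvarez and Attouch [17], Maingé [18] and Opial [19], and we claim no novelty for it.

**Theorem 3** ([5, Theorem 3]). *Assume (H). Starting from $x_0,x_1\in C$, define*

$$y_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)ST_{\lambda_n}y_n,$$

*where $\beta_n\in(0,1)$, $\lambda_n\in(0,2\alpha)$ and $0\le\theta_n\le\theta<1$. If (C2) and (C3) hold and $\sum_n\theta_n\|x_n-x_{n-1}\|^2<\infty$, then $\{x_n\}$ has a weak limit in $\Omega$.*

**Proof.** Fix $z\in\Omega$, and put $v_n=T_{\lambda_n}y_n$ and
$$\phi_n=\|x_n-z\|^2,\qquad d_n=\max\{\phi_n-\phi_{n-1},0\},\qquad\delta_n=2\theta_n\|x_n-x_{n-1}\|^2.$$
Identity (6) with $t=1+\theta_n$ gives $\|y_n-z\|^2\le\phi_n+\theta d_n+\delta_n$. Using (6) again together with Lemma 1(i), we obtain

$$\phi_{n+1}+(1-\beta_n)\Big[\beta_n\|x_n-Sv_n\|^2+\Big(1-\frac{\lambda_n}{2\alpha}\Big)\|y_n-v_n\|^2\Big]\le\phi_n+\theta d_n+\delta_n. \tag{15}$$

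Hence $d_{n+1}\le\theta d_n+\delta_n$, and summation gives $(1-\theta)\sum_nd_n\le d_1+\sum_n\delta_n<\infty$. The sequence $\phi_n-\sum_{k\le n}d_k$ is nonincreasing and bounded below, so $\{\phi_n\}$ converges.

By (15), (C2) and (C3), we have $x_n-Sv_n\to0$ and $(y_n-v_n)/\lambda_n\to0$. Also $\|x_n-y_n\|^2\le\delta_n\to0$. Lemma 2, with $q_n=y_n$ and $w_n=v_n$, places every weak cluster point of the bounded sequence $\{x_n\}$ in $\Omega$.

If $p$ and $p'$ are two such points, then $\|x_n-p\|^2-\|x_n-p'\|^2$ converges, and therefore so does $\langle x_n,p-p'\rangle$. Its limit equals both $\langle p,p-p'\rangle$ and $\langle p',p-p'\rangle$, so $p=p'$. $\square$
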